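\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
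\newcommand{\TV}{\mathrm{TV}}
\newcommand{\EJ}{\mathrm{Err}^{J}}
\newcommand{\EW}{\mathrm{Err}^{w}}
\newcommand{\one}{\mathbf{1}}

\title{{\Large Universality of Minimax Offline Reinforcement Learning:\\ Weak Completeness, Necessity of Weights and the Quarter Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-sample guarantees for off-policy evaluation (OPE) rest on realizability and completeness conditions that are known to be sufficient. We prove converses that hold for arbitrary families of Markov decision processes and arbitrary estimators. First, consider confidence intervals that are valid under $q$-realizability alone. On finite spaces, such an interval can be short with polynomially many samples if and only if a small critic class is \emph{weakly complete}. This condition relaxes weight realizability, Bellman completeness and adjoint completeness at once. Whatever any such interval certifies from $n$ transitions, minimax $q$-learning certifies from order $n^2\log|\Scal|$ transitions, and the logarithm cannot be removed from the cost of learning the critics. Second, when rewards are unrestricted, any OPE estimator with error $\varepsilon$ from $n$ transitions yields an estimator of the marginal importance weight with $L^1$-error $O(\varepsilon)$ from $O(n^2\log^2n)$ reward-free transitions. The constants are universal. Root-$n$ evaluation therefore forces the weight to be learnable at rate $n^{-1/4}$, up to a logarithm, and this exponent is sharp.
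\end{abstract}

\section{Introduction}\label{sec:intro}

Off-policy evaluation (OPE) asks for the expected return of a policy in an unknown Markov decision process (MDP), given transitions collected under another policy. On large state spaces it requires function approximation, and each known guarantee comes with its own assumptions on the function classes. Our goal is to find out what part of these assumptions is needed.

We describe the setting briefly and give details in Section~\ref{sec:setup}. We observe $n$ independent transitions $(s,a,r,s')$ with $(s,a)\sim\mu$. The target is the value $J=(1-\gamma)\E_\pi[\sum_{t\ge0}\gamma^tr_t]$ of a policy $\pi$ started from a known distribution $d_0$. It can be written through the $q$-function $q_\pi$ or through the $w$-function $w_\pi$, the density of the discounted occupancy of $\pi$ with respect to $\mu$:
\[
J=(1-\gamma)\E_{s_0\sim d_0}[q_\pi(s_0,\pi)]=\E[w_\pi(s,a)\,r].
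\]
\emph{Minimax estimators} learn one of these functions by playing a hypothesis class against a class of critics \citep{antos,liu,mql}.

\citet{source} gave a general finite-sample analysis of these estimators, with two kinds of guarantee. If a class $\Q$ contains $q_\pi$, then OPE is feasible provided the critics satisfy any one of three conditions: $w$-realizability, $q$-completeness or adjoint $q$-completeness. Alternatively, conditions on $w_\pi$ alone suffice, with no restriction on rewards. They left lower bounds open.

Other work has supplied more sufficient conditions \citep{bvft,zanette,fore} and worst-case lower bounds \citep{foster,jia}. A worst-case lower bound shows that one particular list of assumptions is too weak. It leaves open whether another assumption, used by a different algorithm, could make critics and weights unnecessary. Our first question is the following.

\begin{quote}\itshape
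Given a realizable value class, on which families of MDPs can the policy value be certified from polynomially many transitions? Can any method do so where minimax learning cannot?
\end{quote}

To certify means to return a short confidence interval whose validity depends only on $q_\pi\in\Q$. We show that this is possible exactly when a small critic class is \emph{weakly complete}: every candidate with a wrong value has a Bellman residual that is slightly correlated with some critic. The family of MDPs is arbitrary. So is the competing method, which may use models, latent structure or higher-order statistics. Minimax learning matches all such methods with polynomial overhead.

Our second question concerns the other kind of guarantee.

\begin{quote}\itshape
When nothing is assumed about rewards, must $w_\pi$ be learnable for OPE to be possible, and at what rate?
\end{quote}

A scalar can be much easier to estimate than a function. Indeed, \citet[Example 1]{source} show that a value estimate can converge while its nuisance estimate does not. With unrestricted rewards, we prove that the gap in sample size is at most quadratic, up to logarithms, in every model. This result concerns ordinary point estimators. It has no dependence on the horizon, the concentrability or the state space.

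The paper is organized as follows, and Table~\ref{tab:summary} summarizes the results.
\begin{itemize}
\item (Section~\ref{sec:minimax}) We define weak completeness and show that it suffices for minimax learning. Each of the three conditions above implies it.
\item (Section~\ref{sec:q}) We prove that weak completeness is necessary. Suitable critics can be learned from order $n^2\log|\Scal|$ transitions, and the factor $\log|\Scal|$ is unavoidable.
\item (Section~\ref{sec:w}) We prove that learning $w_\pi$ is necessary when rewards are unrestricted. We also treat rewards that are known up to an error $\rho$.
\item (Section~\ref{sec:rootn}) We derive sharp necessary conditions for root-$n$ evaluation: the $n^{-1/4}$ rate, and a counterpart of the product-rate condition used for first-order efficiency.
\end{itemize}
Section~\ref{sec:related} discusses related work and Section~\ref{sec:summary} concludes. Proofs are in Appendix~\ref{app}.

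\begin{table}[t]
\centering\small
\caption{Converses for arbitrary models. The last column is the number of transitions needed to learn the necessary object when the task can be solved from $n$ transitions. The first row suppresses $\log|\Q|$, the constant $\kappa$ of Assumption~\ref{asm} and the numbers of actions and rewards.}\label{tab:summary}
\medskip
\begin{tabular}{cllll}\toprule
Sec & Prior knowledge & Task & Necessary object & Transitions\\\midrule
\ref{sec:q} & $q_\pi\in\Q$ & interval of length $\varepsilon$ & weakly complete critics & $n^2\log|\Scal|$\\
\ref{sec:w} & none on rewards & error $\varepsilon$ & $w_\pi$ to $L^1$-error $O(\varepsilon)$ & $n^2\log^2n$\\
\ref{sec:w} & rewards up to $\rho\le1/\log n$ & error $\varepsilon$ & $w_\pi$ to $L^1$-error $O(\varepsilon/\rho)$ & $n+\rho^2n^2$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

\textbf{Functions and expectations.} We write $x=(s,a)$, $o=(r,s')$ and $z=(s,a,s')$, and $q(s,\pi)=\E_{a\sim\pi(\cdot|s)}q(s,a)$. The symbols $\E$ and $\|\cdot\|_p$ refer to the data distribution unless the context indicates otherwise. An average over $m$ observations is written $\E_m$.

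\textbf{Constants and comparisons.} The letters $c,c_0$ denote positive universal constants that may change between appearances. We write $u\lesssim v$ for $u\le cv$, and $u\asymp v$ if also $v\lesssim u$.

\textbf{Divergences.} We use total variation $\TV$, relative entropy $\KL$, entropy $H$, mutual information $I$, and $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $\TV\le h$, $h^2\le\min\{\KL,\chi^2,2\TV\}$ and $\TV\le\sqrt{\KL/2}$, and that $h^2$ is subadditive over products. A random sign with mean $y$ has relative entropy at most $y^2$ from a fair sign.

\section{Problem Setup}\label{sec:setup}

The discount $\gamma\in[0,1)$, the initial distribution $d_0$ and the policy $\pi$ are known. An \emph{instance} consists of a distribution $\mu$ for $x$ and a kernel $K(o\mid x)$. The data are i.i.d.\ from $\mu\otimes K$. For a function $q$, define
\[
J(q)=(1-\gamma)\E_{s_0\sim d_0}[q(s_0,\pi)],\qquad \Delta_q(x,o)=r+\gamma q(s',\pi)-q(s,a).
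\]
The Bellman residual of $q$ is $\Bcal q-q=\E[\Delta_q\mid x]$, and $q_\pi$ is the unique bounded function whose residual vanishes everywhere. If $w_\pi$ exists, then
\begin{equation}\label{eq:dr}
J-J(q)=\E[w_\pi\Delta_q]\qquad\text{for every bounded }q.
\end{equation}

\begin{remark}\label{rem:joint}
We allow the reward to depend on the next state. \citet{source} take the two to be conditionally independent, but the moment equations behind their estimators do not use this. The larger model is closed under replacing $r$ by $\Delta_q$, which is how the doubly robust estimator arises from \eqref{eq:dr}. Both of our converses use this model; see Example~\ref{ex:hint}.
\end{remark}

In Sections~\ref{sec:minimax} and~\ref{sec:q}, the sets of states, actions and rewards $\Scal,\Acal,\Rcal$ are finite, and $\Q$ is a finite class. The spaces may be exponentially large. They enter only through the description length
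\[
L=\log(2|\Scal||\Acal||\Rcal|).
\]

\begin{assumption}[Scale]\label{asm}
For all $q\in\Q$ we have $|\Delta_q|\le1$. There is $\kappa\in(0,1]$ such that $\max_o\Delta_q(x,o)\ge\kappa$ and $\min_o\Delta_q(x,o)\le-\kappa$ for all $q\in\Q$ and all $x$.
\end{assumption}

Here $o$ ranges over all of $\Rcal\times\Scal$, so the assumption does not involve the true MDP. For example, let $\{\pm R\}\subset\Rcal\subset[-R,R]$, and let each $q\in\Q$ be the $q$-function of some MDP with mean rewards in $[-R/2,R/2]$. After rescaling, the assumption holds with $\kappa=(1-\gamma)/4$.

\begin{definition}[Certification]
An interval computed from the data, possibly with randomization, is \emph{honest} if it contains $J$ with probability at least $0.95$ at every instance with $q_\pi\in\Q$. Let $\Mcal$ be any set of such instances. An honest interval \emph{certifies accuracy $\varepsilon$ on $\Mcal$} if, at every instance of $\Mcal$, its length is at most $\varepsilon$ with probability at least $0.95$.
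\end{definition}

Validity under realizability alone is the standard sought by \citet{feng} and \citet{jianghuang}. All further assumptions, including concentrability, are encoded in $\Mcal$. They determine the length of the interval, and its validity may not depend on them.

\section{Minimax Estimators and Weak Completeness}\label{sec:minimax}

A \emph{critic} is a function $w:\Scal\times\Acal\to[-\frac12,\frac12]$. Its gain against $q$ is
\[
G(w,q)=\E[w\Delta_q-w^2\Delta_q^2].
\]

\begin{definition}[Weak completeness]
Let $\tau\in(0,1]$. A nonempty class of critics $\W$ is \emph{$(\varepsilon,\tau)$-weakly complete} at an instance if every $q\in\Q$ with $|J(q)-J|>\varepsilon$ has $G(w,q)\ge\tau$ for some $w\in\W$.
\end{definition}

The critics need not approximate $w_\pi$ or any Bellman residual. Given a finite class $\W$ and $m$ transitions, define
\begin{align*}
\hat q&\in\arg\min_{q\in\Q}\max_{w\in\W}|\E_m[w\Delta_q]|,\\
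\hat\Q&=\Big\{q\in\Q:\ \max_{w\in\W}\E_m\big[w\Delta_q-\tfrac12w^2\Delta_q^2\big]<\tfrac2m\log(|\W|/\delta)\Big\}.
\end{align*}
The first is minimax $q$-learning without stabilizers \citep{mql,source}. The second is a sublevel set of the stabilized objective, with the stabilizer weighted by $\Delta_q^2$. The \emph{minimax interval} $\hat I$ is the convex hull of $\{J(q):q\in\hat\Q\}$.

\begin{theorem}[Sufficiency of weak completeness]\label{thm:suff}
Suppose Assumption~\ref{asm} holds and $q_\pi\in\Q$. Then $\Pb(J\in\hat I)\ge1-\delta$. If $\W$ is $(\varepsilon,\tau)$-weakly complete, each of the following also holds with probability at least $1-\delta$.
\begin{enumerate}
\item $\hat I\subset[J-\varepsilon,J+\varepsilon]$, provided $m\ge2\tau^{-1}\log(|\W||\Q|/\delta^2)$.
\item $|J(\hat q)-J|\le\varepsilon$, provided $m\ge2\tau^{-2}\log(2|\W||\Q|/\delta)$.
\end{enumerate}
\end{theorem}

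The three conditions of \citet{source} are special cases. Write $\Tcal_\gamma f=\gamma\E[f(s',\pi)\mid x]-f$, and let $\Tcal_\gamma'$ be its adjoint in $L^2(\mu)$ when this exists.

\begin{lemma}\label{lem:three}
Let $\|w_\pi\|_\infty\le C_w$, and let $\W_0$ be a symmetric class of functions of $x$ bounded by $C_\W$. Suppose one of the following holds:
\begin{enumerate}
\item $w_\pi\in\W_0$ ($w$-realizability);
\item $C_\xi(\Bcal q-q)\in\W_0$ for all $q\in\Q$ ($q$-completeness);
\item $C_\xi(\Q-q_\pi)\subset\Tcal'_\gamma\W_0$ (adjoint $q$-completeness).
\end{enumerate}
Let $b=\min\{\varepsilon,C_\W\}$ in the first case and $b=\min\{C_\xi\varepsilon^2/C_w,C_\W\}$ in the others. Then the class $\frac{b}{2C_\W^2}\W_0$ is $(\varepsilon,\frac{b^2}{4C_\W^2})$-weakly complete.
\end{lemma}

In all three regimes, therefore, honesty costs at most a polynomial factor.

\section{Necessity of Weak Completeness under $q$-realizability}\label{sec:q}

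We now state the first converse. It places no condition on $\Mcal$ beyond realizability.

\begin{theorem}[Necessity of weak completeness]\label{thm:nec}
Suppose Assumption~\ref{asm} holds and some honest interval certifies accuracy $\varepsilon$ on $\Mcal$ from $n\ge1$ transitions. Let $\tau=c_0\kappa/n$, where $c_0$ is a small universal constant.
\begin{enumerate}
\item There is a single class $\W$ that is $(\varepsilon,\tau)$-weakly complete at every instance of $\Mcal$, with
\[
\log|\W|\lesssim\kappa^{-2}n^2L^2+\log|\Q|.
\]
\item For each $\delta\in(0,\frac12)$, there is a randomized procedure that uses $O(\kappa^{-2}n^2L\log(|\Q|/\delta))$ transitions and returns at most $|\Q|\lceil\log(|\Q|/\delta)\rceil$ critics. At every instance of $\Mcal$, these critics are $(\varepsilon,\tau)$-weakly complete with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:suff}, this characterizes the sample complexity. Let $N(\varepsilon)$ be the least $n\ge1$ for which some honest interval certifies accuracy $\varepsilon$ on $\Mcal$. Let
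\[
\mathsf C(\varepsilon)=\inf\Big\{\tau^{-1}\log(2|\W||\Q|):\ \W\text{ is $(\varepsilon,\tau)$-weakly complete at every instance of }\Mcal\Big\}.
\]

\begin{corollary}[Universality of minimax learning]\label{cor:univ}
Under Assumption~\ref{asm}, for every $\Mcal$ and $\varepsilon$,
\[
N(2\varepsilon)\ \lesssim\ \mathsf C(\varepsilon)\ \lesssim\ \kappa^{-3}N(\varepsilon)^3L^2+\kappa^{-1}N(\varepsilon)\log|\Q|.
\]
Moreover, the minimax interval with critics learned on a separate sample is honest, and it certifies accuracy $2\varepsilon$ on $\Mcal$ from $O(\kappa^{-2}N(\varepsilon)^2L\log(2|\Q|))$ transitions in total.
\end{corollary}

Thus any structural assumption that makes the value certifiable supplies a small critic class, whether or not it mentions one. By Theorem~\ref{thm:suff}(2), the original estimator $\hat q$ is then accurate as well with polynomially many samples.

The proof has three parts. Put a prior on $\Mcal$. After about $n^2L$ training transitions, $n$ further transitions are indistinguishable from a sample whose outcomes are drawn from the posterior predictive kernel. This kernel is known to the learner, although it may be far from the true one. An honest interval can exclude $J(q)$ only if $q$ has a detectable Bellman residual under this known kernel. That residual defines a critic, and indistinguishability carries its gain back to the true MDP.

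\subsection{The dependence on the state space}

One might expect $L$ to be an artifact of the proof, since it does not appear in Theorem~\ref{thm:suff}. It is in fact needed.

\begin{theorem}\label{thm:bell}
For every $k\ge1$ there is a family $\Mcal$ with $L\asymp k$, $|\Q|=2$, $\gamma=\frac12$, $\kappa=\frac14$ and $\|w_\pi\|_\infty\le\frac32$ that has the following properties.
\begin{enumerate}
\item An honest interval certifies accuracy $0$ on $\Mcal$ from a universal constant number of transitions.
\item Let $\varepsilon<1/64$. Suppose a procedure uses $M$ transitions to return $\ell$ critics that are $(\varepsilon,\tau)$-weakly complete with probability at least $\frac12$ at every instance of $\Mcal$. Then $M+\ell\ge6\tau k$.
\end{enumerate}
\end{theorem}

So the linear dependence on $L$ in Theorem~\ref{thm:nec}(2) is optimal, and that statement has no analogue on general infinite state spaces. The interval in this example tests a Bell inequality. It shows that a bit of the next state is nearly determined by the current state, without predicting that bit.

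\section{Necessity of Weight Learning under Unrestricted Rewards}\label{sec:w}

We now drop the value class, honesty and the finiteness of the spaces. A \emph{design} specifies everything except the rewards: the known $(\gamma,d_0,\pi)$ and the unknown law $P$ of $z=(s,a,s')$, which is determined by $\mu$ and the transition kernel. Let $\Dcal$ be any set of designs for which $w_\pi$ exists. For $\rho\in(0,1]$, a reward law is \emph{$\rho$-admissible} if $|r|\le1$ and $|\E[r\mid z]|\le\rho$. Define two minimax errors.
\begin{itemize}
\item $\EJ_n(\rho)$ is the infimum of all $\varepsilon$ such that some estimator based on $n$ transitions has $\Pb(|\hat J-J|>\varepsilon)\le\frac14$, for all designs in $\Dcal$ and all $\rho$-admissible rewards.
\item $\EW_n$ is the infimum of all $\varepsilon$ such that some estimator $\hat w$ based on $n$ reward-free transitions has $\Pb(\|\hat w-w_\pi\|_1>\varepsilon)\le\frac1{10}$, for all designs in $\Dcal$.
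\end{itemize}
Estimators may be randomized. The function $\hat w$ assigns a weight to a transition $z$, which is all that importance sampling requires.

The case $\rho=1$ leaves bounded rewards unrestricted. A smaller $\rho$ models a pilot estimate $\bar q$. By \eqref{eq:dr}, replacing $r$ by $\Delta_{\bar q}$ shifts $J$ by a known amount, and $\rho$ then bounds the conditional mean of $\Delta_{\bar q}$. A lower bound on $\EJ_n(\rho)$ therefore also holds in the larger model where $|\Delta_{\bar q}|\le1$ and $\|\Bcal\bar q-\bar q\|_2\le\rho$.

\begin{theorem}[Necessity of weight learning]\label{thm:w}
There is a universal $c_0$ such that, for every $\Dcal$, $n\ge1$ and $\rho\in(0,1]$,
\begin{equation}\label{eq:main}
\rho\,\EW_M\ \lesssim\ \EJ_n(\rho),\qquad M=\big\lceil c_0\{n+\rho^2n^2+\rho^4n^2\log^2(en)\}\big\rceil .
\end{equation}
Conversely, if $\|w_\pi\|_\infty\le C_w$ on $\Dcal$, then $\EJ_{2n}(\rho)\le\rho\,\EW_n+c\sqrt{C_w/n}$.
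\end{theorem}

The second inequality is the usual plug-in bound. The first turns any lower bound for learning the function $w_\pi$ into a lower bound for the scalar $J$. Together they show that, under concentrability, OPE for all rewards has a polynomial rate if and only if weight learning does.

\subsection{The reduction}

Take $M$ reward-free transitions and assign an artificial mean reward $y_i$ to each. Run the given OPE estimator on a random subsample with simulated rewards, and let $F(y)$ be the median of its output. We show that, for all $y\in\{\pm\rho/6\}^M$ simultaneously, $F(y)$ is close to $M^{-1}\sum_ig(z_i)y_i$, where $g$ is a truncation of $w_\pi$. The coefficients of the best uniform linear fit to $F$ then recover the weights in $L^1$.

The difficulty is that the worst $y$ depends on the sample, while the estimator is guaranteed only for rewards fixed in advance. Nor can we apply its guarantee to the empirical distribution, which generally lies outside $\Dcal$. The next lemma bridges this gap.

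Let $B:(\Zcal\times\{\pm1\})^n\to[0,1]$ be measurable and symmetric. For $f:\Zcal\to[-1,1]$, let $P_f$ be the law of $(Z,Y)$, where $Z\sim P$ and $Y$ is a sign with conditional mean $f(Z)$. For $D=(Z_1,\dots,Z_M)$ and $y\in[-1,1]^M$, draw $n$ indices without replacement and give each drawn $Z_i$ an independent sign with mean $y_i$. Let $U(D,y)$ be the expectation of $B$ on this subsample, with $D$ held fixed.

\begin{lemma}[Subsampling]\label{lem:sub}
Let $D\sim P^M$, $M\ge8n$ and $0<\rho\le\frac12$. Then
\[
\E\max_{y\in\{\pm\rho/6\}^M}U(D,y)\ \le\ \sup_{\|f\|_\infty\le\rho}\E_{P_f^n}[B]+\frac{c\,\rho n\,(1+\rho\log M)}{\sqrt M}.
\]
\end{lemma}

\citet{bv} compare sample-dependent and sample-independent corruptions in much greater generality, with $M$ of order $n^4$ for binary labels. Lemma~\ref{lem:sub} uses the constant factor between $\rho/6$ and $\rho$ to reach order $n^2$, up to logarithms. This is what makes the exponents below sharp.

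\section{Necessary Conditions for Root-$n$ Evaluation}\label{sec:rootn}

Root-$n$ and first-order efficient guarantees are usually proved from a product of nuisance rates \citep{dml,drl,source}. Theorem~\ref{thm:w} shows how much of this requirement is unavoidable.

\begin{corollary}\label{cor:quarter}
Let $\Dcal$ be any set of designs.
\begin{enumerate}
\item If $\EJ_n(1)=O(n^{-1/2})$, then $\EW_n=O(n^{-1/4}\sqrt{\log n})$.
\item Let $\alpha\in[0,\frac12)$ and $\beta\ge0$. If $\EW_n=\Omega(n^{-\beta})$ and $\EJ_n(n^{-\alpha})=O(n^{-1/2})$, then
\begin{equation}\label{eq:frontier}
\alpha+2\beta(1-\alpha)\ge\tfrac12 .
\end{equation}
\end{enumerate}
\end{corollary}

For comparison, the product-rate condition is $\alpha+\beta\ge\frac12$. No general necessary condition can be stronger than \eqref{eq:frontier}, as the next result shows.

\begin{theorem}[Sharpness]\label{thm:sharp}
For every $\gamma\in[0,1)$ and $\beta\in(0,\frac12)$, there is a set of tabular designs with $\|w_\pi\|_\infty\le4$ such that $\EW_n=\Omega(n^{-\beta})$ and
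\[
\EJ_n(\rho)\lesssim n^{-1/2}+\rho^{1-2\beta}n^{-2\beta}\qquad\text{for all }n\ge1,\ \rho\in(0,1].
\]
In this model, root-$n$ evaluation with $\rho=n^{-\alpha}$ is possible whenever \eqref{eq:frontier} holds.
\end{theorem}

Taking $\beta=\frac14$ and $\rho=1$ shows that neither the exponent $\frac14$ in Corollary~\ref{cor:quarter} nor the exponent $2$ in \eqref{eq:main} can be improved.

\begin{example}[Nonparametric models]
Suppose $\EW_n=\Omega(n^{-p/(2p+d)})$, the usual rate for smoothness $p$ in dimension $d$. Then $\EJ_n(1)=\Omega((n\log n)^{-2p/(2p+d)})$, so root-$n$ evaluation requires $p\ge d/2$. This agrees with the threshold of \citet{robins09} for H\"older models with no outcome smoothness. Here it follows from the learning rate alone.
\end{example}

\begin{example}[Rewards that ignore the next state]\label{ex:hint}
Theorem~\ref{thm:w} needs the estimator to handle rewards that depend on $s'$. There is a set of tabular designs with $\EW_n\gtrsim1$ for all $n$, on which root-$n$ evaluation is possible for every bounded reward that is independent of $s'$ given $(s,a)$. In these designs the next state carries a noisy but unbiased copy of the weight. The construction is in Appendix~\ref{app:rootn}.
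\end{example}

\section{Discussion of Related Work}\label{sec:related}

\paragraph{Minimax estimators and intervals.}
\citet{mql} introduced minimax weight and $q$-function learning, and \citet{source} analyzed it under the conditions of Lemma~\ref{lem:three}. Intervals obtained by testing the Bellman equation against critics are due to \citet{feng} and \citet{jianghuang}; see also \citet{zw}. Theorem~\ref{thm:suff} is a routine member of this family. Our contribution is the converse.

\paragraph{Relaxing completeness.}
\citet{bvft} replace completeness by stronger coverage, and \citet{zanette} allows it to hold partially. \citet{qmmr} analyze recursive reweighting under realizability. \citet{fore} show that realizability of $w_\pi$ suffices to learn it over convex log-ratio classes. These are upper bounds for particular methods. Theorem~\ref{thm:w} complements the last of them: any route to OPE with unrestricted rewards makes $w_\pi$ learnable.

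\paragraph{Lower bounds in offline RL.}
\citet{foster} proved that realizability and concentrability do not suffice in the worst case. \citet{jia} relate worst-case hardness to concentrability in an aggregated MDP. These papers construct hard families, whereas Corollary~\ref{cor:univ} and Theorem~\ref{thm:w} apply to each family separately. The hidden subset in Theorem~\ref{thm:bell} follows the pattern of \citet{foster}.

\paragraph{Semiparametric estimation.}
\citet{klaassen} showed that local asymptotic linearity implies consistent estimability of the influence function. \citet{rr} showed that, without an outcome model, uniformly consistent estimators must use the propensity score. Theorem~\ref{thm:w} is a finite-sample statement in this spirit, with sharp exponents and no regularity condition on the estimator. Sharp lower bounds are known for H\"older classes \citep{robins09} and for structure-agnostic neighborhoods \citep{bkw}, and \citet{gu} improve on the product rate for black-box learners. The estimator in Theorem~\ref{thm:sharp} is a second-order $U$-statistic of the kind used in the H\"older theory.

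\paragraph{Techniques.}
Equivalences between refutation and learning of binary labels were proved by \citet{vadhan} and \citet{kl}. In Theorem~\ref{thm:nec} the null hypothesis fixes only one conditional moment of a large outcome, and Theorem~\ref{thm:bell} shows that this changes the answer. The entropy argument in Lemma~\ref{lem:pin} is the conditioning technique of \citet{rt} and \citet{bh}. Theorem~\ref{thm:bell} uses the inequality of \citet{chsh} and the correlations of \citet{pr}. The formulation of Lemma~\ref{lem:sub} follows \citet{bv}, and its proof uses the stability of bagging \citep{sbw}.

\section{Summary and Future Work}\label{sec:summary}

We proved converses for two regimes of minimax OPE. Under $q$-realizability, the value can be certified exactly when a small critic class is weakly complete, so minimax learning is universal up to polynomial factors. With unrestricted rewards, OPE requires learning $w_\pi$, and the gap in sample size is at most quadratic up to logarithms.

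Several questions remain. Both reductions are information-theoretic and may take exponential time. We do not know the optimal power of $n$ in Theorem~\ref{thm:nec}, or whether the logarithm in \eqref{eq:main} is needed. Finally, Theorem~\ref{thm:nec} does not cover intervals whose validity relies on a known concentrability bound.

\begin{thebibliography}{99}\small
\bibitem[Antos et al.(2008)]{antos} A. Antos, C. Szepesv\'ari and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. \emph{Machine Learning}, 2008.
\bibitem[Balakrishnan et al.(2023)]{bkw} S. Balakrishnan, E. H. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
\bibitem[Blanc and Valiant(2024)]{bv} G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548, 2024.
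\bibitem[Brand\~ao and Harrow(2013)]{bh} F. Brand\~ao and A. Harrow. Quantum de Finetti theorems under local measurements with applications. \emph{STOC}, 2013.
\bibitem[Chernozhukov et al.(2018)]{dml} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 2018.
\bibitem[Clauser et al.(1969)]{chsh} J. Clauser, M. Horne, A. Shimony and R. Holt. Proposed experiment to test local hidden-variable theories. \emph{Physical Review Letters}, 1969.
\bibitem[Feng et al.(2020)]{feng} Y. Feng, T. Ren, Z. Tang and Q. Liu. Accountable off-policy evaluation with kernel Bellman statistics. \emph{ICML}, 2020.
\bibitem[Foster et al.(2022)]{foster} D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. \emph{COLT}, 2022.
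\bibitem[Gu et al.(2026)]{gu} Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
\bibitem[Jia et al.(2024)]{jia} Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. \emph{COLT}, 2024.
\bibitem[Jiang and Huang(2020)]{jianghuang} N. Jiang and J. Huang. Minimax value interval for off-policy evaluation and policy optimization. \emph{NeurIPS}, 2020.
\bibitem[Kallus and Uehara(2022)]{drl} N. Kallus and M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Operations Research}, 2022.
\bibitem[Klaassen(1987)]{klaassen} C. Klaassen. Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Annals of Statistics}, 1987.
\bibitem[Kothari and Livni(2018)]{kl} P. Kothari and R. Livni. Improper learning by refuting. \emph{ITCS}, 2018.
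\bibitem[Li and Jiang(2026)]{qmmr} X. Li and N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.
\bibitem[Liu et al.(2018)]{liu} Q. Liu, L. Li, Z. Tang and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. \emph{NeurIPS}, 2018.
\bibitem[Popescu and Rohrlich(1994)]{pr} S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. \emph{Foundations of Physics}, 1994.
\bibitem[Raghavendra and Tan(2012)]{rt} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem[Robins and Ritov(1997)]{rr} J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 1997.
\bibitem[Robins et al.(2009)]{robins09} J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 2009.
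\bibitem[Soloff et al.(2024)]{sbw} J. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. \emph{JMLR}, 2024.
\bibitem[Uehara et al.(2020)]{mql} M. Uehara, J. Huang and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. \emph{ICML}, 2020.
\bibitem[Uehara et al.(2021)]{source} M. Uehara, M. Imaizumi, N. Jiang, N. Kallus, W. Sun and T. Xie. Finite sample analysis of minimax offline reinforcement learning: Completeness, fast rates and first-order efficiency. arXiv:2102.02981, 2021.
\bibitem[Vadhan(2017)]{vadhan} S. Vadhan. On learning vs.\ refutation. \emph{COLT}, 2017.
\bibitem[van der Laan and Kallus(2026)]{fore} L. van der Laan and N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.
\bibitem[Xie and Jiang(2021)]{bvft} T. Xie and N. Jiang. Batch value-function approximation with only realizability. \emph{ICML}, 2021.
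\bibitem[Zanette(2023)]{zanette} A. Zanette. When is realizability sufficient for off-policy reinforcement learning? \emph{ICML}, 2023.
\bibitem[Zanette and Wainwright(2022)]{zw} A. Zanette and M. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Section~\ref{sec:minimax}}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
For $|u|\le\frac12$,
\begin{equation}\label{eq:exp}
e^{u/2-u^2/4}\le1+u/2,\qquad e^{-u/2+u^2/4}\le1-(u-u^2)/2 .
\end{equation}
The first inequality is $v-v^2\le\log(1+v)$ with $v=u/2$. For the second, put $v=-u/2+u^2/4$. Then $|v|\le5|u|/8\le5/16$, so $e^v\le1+v+0.6v^2\le1+v+u^2/4$.

Let $u_i=w(x_i)\Delta_q(x_i,o_i)$, $\Lambda(w,q)=\sum_i(u_i/2-u_i^2/4)$ and $\Lambda_0=\log(|\W|/\delta)$. Then $q\in\hat\Q$ if and only if $\Lambda(w,q)<\Lambda_0$ for all $w\in\W$. For $q=q_\pi$ we have $\E u_i=0$, so $\E e^{\Lambda(w,q_\pi)}\le1$. Markov's inequality and a union bound give $\Pb(q_\pi\in\hat\Q)\ge1-\delta$.

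If $|J(q)-J|>\varepsilon$, pick $w$ with $G(w,q)\ge\tau$. By \eqref{eq:exp},
\[
\Pb(\Lambda(w,q)<\Lambda_0)\le e^{\Lambda_0}\E e^{-\Lambda(w,q)}\le e^{\Lambda_0-m\tau/2}\le\delta/|\Q|.
\]
A union bound proves (1). For (2), Hoeffding's inequality shows that, with probability $1-\delta$, every $\E_m[w\Delta_q]$ differs from its mean by less than $\tau/2$. The objective is then below $\tau/2$ at $q_\pi$. It is above $\tau/2$ whenever $|J(q)-J|>\varepsilon$, because $\E[w\Delta_q]\ge G(w,q)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Let $|J(q)-J|>\varepsilon$. It suffices to find $w\in\W_0$ with $\E[w\Delta_q]\ge b$. Indeed, $t=b/(2C_\W^2)$ then gives $|tw|\le\frac12$ and $G(tw,q)\ge tb-t^2C_\W^2=b^2/(4C_\W^2)$.

In case 1, take $w=\pm w_\pi$ and use \eqref{eq:dr}. For the other cases note that $\|w_\pi\|_2^2\le C_w$. In case 2, take $w=C_\xi(\Bcal q-q)$. Then $\E[w\Delta_q]=C_\xi\|\Bcal q-q\|_2^2$, and $\varepsilon\le\|w_\pi\|_2\|\Bcal q-q\|_2$ by \eqref{eq:dr}.

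In case 3, take $w$ with $\Tcal'_\gamma w=C_\xi(q-q_\pi)$. Since $\Bcal q-q=\Tcal_\gamma(q-q_\pi)$, we get $\E[w\Delta_q]=C_\xi\|q-q_\pi\|_2^2$. The occupancy dominates $(1-\gamma)d_0\otimes\pi$, so $\varepsilon\le\E[w_\pi|q-q_\pi|]\le\|w_\pi\|_2\|q-q_\pi\|_2$.
\end{proof}

\subsection{Proof of Section~\ref{sec:q}}

The first lemma says that a distribution against which no critic gains much is close to one with zero residual.

\begin{lemma}\label{lem:proj}
Let $p$ be a distribution on a finite set, and let $|\Delta|\le1$ satisfy $\max\Delta\ge\kappa$ and $\min\Delta\le-\kappa$. Put $b=\E_p\Delta$ and $v=\E_p\Delta^2$. Let $\lambda$ be $b/(2v)$ clipped to $[-\frac12,\frac12]$, with $\lambda=0$ if $v=0$, and let $g=\lambda b-\lambda^2v$. Then $\lambda^2v\le g$. Moreover, there is a distribution $p'$ with $\E_{p'}\Delta=0$ and $h^2(p,p')\le16g/\kappa$.
\end{lemma}

\begin{proof}
The case $b=0$ is trivial, and by symmetry we may assume $b>0$. Since $0\le\lambda\le b/(2v)$, we have $g\ge\lambda^2v$. Note also that $\lambda$ maximizes $\lambda b-\lambda^2v$ over $[-\frac12,\frac12]$.

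If $b\le v/2$, then $g=b^2/(4v)$. Put $t=b/v\le\frac12$ and $p'=p\,(1-t\Delta)/(1-tb)$. Then $\E_{p'}\Delta=0$. Since $tb\le\frac14$, we have $\chi^2(p'\|p)\le t^2v/(1-tb)^2\le8g$.

If $b>v/2$, then $g\ge b/4-v/16\ge b/8$. Mix $p$ with a point mass at which $\Delta\le-\kappa$. A mixing weight of at most $b/\kappa$ makes the mean zero, and then $h^2\le2b/\kappa\le16g/\kappa$.
\end{proof}

For the second lemma, draw an instance $\theta=(\mu_\theta,K_\theta)$ from a finitely supported prior. Given $\theta$, draw i.i.d.\ transitions $(X_i,O_i)$, and let $S_t$ denote the first $t$ of them. Define the posterior predictive kernel
\[
\bar K(o\mid x)=\Pb(O_{t+1}=o\mid S_t,\ X_{t+1}=x),
\]
with an arbitrary value where the conditioning event is null. In the \emph{true experiment}, $S_t$ is followed by $m$ fresh transitions from $\mu_\theta\otimes K_\theta$. In the \emph{surrogate experiment}, it is followed by $m$ fresh transitions from $\mu_\theta\otimes\bar K$.

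\begin{lemma}\label{lem:pin}
For some $t\le M_0:=m\lceil5000mL\rceil$, the joint laws of $S_t$ and the fresh transitions in the two experiments are within total variation $0.01$.
\end{lemma}

\begin{proof}
By exchangeability, $H_t=H(O_{t+1}\mid S_t,X_{t+1})$ is nonincreasing, and it lies in $[0,L]$. Hence $H_t-H_{t+m}\le1/(5000m)$ for some multiple $t\le M_0$ of $m$. Write $(X',O')$ for the fresh sample. The law of $(S_t,X')$ is the same in both experiments. The relative entropy of the true law from the surrogate law is therefore
\[
mH_t-H(O'\mid S_t,X')\le mH_t-\sum_{i=1}^mH(O_i'\mid S_t,X',O'_{-i})=m(H_t-H_{t+m-1})\le\frac1{5000}.
\]
Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Set $\tau_0=\kappa/(160000\,n)$, $\tau=\tau_0/16$ and $m=\lceil900/\tau_0\rceil$. Then $m\ge n$ and $M_0\asymp\kappa^{-2}n^2L$.

Fix $q\in\Q$, and let $\Mcal_q$ be the set of instances in $\Mcal$ with $|J(q)-J|>\varepsilon$. We may assume it is nonempty. Say that the given interval \emph{accepts} if it contains $J(q)$. It accepts with probability at most $0.1$ on $\Mcal_q$, and with probability at least $0.95$ at every instance whose $q$-function is $q$.

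In the first three steps we fix a finitely supported prior on $\Mcal_q$ and take $t$ from Lemma~\ref{lem:pin}.

\medskip\noindent\textbf{First step: a critic for the surrogate kernel.}
At each $x$, apply Lemma~\ref{lem:proj} to $\bar K(\cdot\mid x)$ and $\Delta_q(x,\cdot)$. This gives $\lambda(x)$, $g(x)$ and a kernel $K'(\cdot\mid x)$, all determined by $S_t$ and the prior. Under $K'$ the residual of $q$ vanishes everywhere, so $q$ is the $q$-function of $K'$. Let $\bar G=\E_{x\sim\mu_\theta}g(x)$.

Condition on $(\theta,S_t)$ and suppose $\bar G\le\tau_0$. Then $h^2(\mu_\theta\otimes\bar K,\mu_\theta\otimes K')\le10^{-4}/n$, so the $n$-fold products are within total variation $0.01$. By honesty, the interval computed from the first $n$ fresh surrogate transitions accepts with conditional probability at least $0.94$. By Lemma~\ref{lem:pin}, its unconditional acceptance probability is at most $0.11$. Hence
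\[
\Pb(\bar G\le\tau_0)\le0.11/0.94<0.12.
\]

\noindent\textbf{Second step: the empirical gain.}
Let $u=\lambda(x)\Delta_q(x,o)$, and let $\hat G=\E_m[u-u^2]$ be computed on the fresh sample. Note that $|u-u^2|\le\frac32|u|$. In the surrogate experiment, given $(\theta,S_t)$, the variable $u-u^2$ has mean $\bar G$. Its second moment is at most $\frac94\bar G$ by Lemma~\ref{lem:proj}. If $\bar G>\tau_0$, Chebyshev's inequality bounds the conditional probability of $\hat G<\bar G/2$ by $9/(m\bar G)\le0.01$.

So $\Pb(\hat G\ge\tau_0/2)\ge0.87$ in the surrogate experiment. This event depends only on $S_t$ and the fresh sample. By Lemma~\ref{lem:pin}, it has probability at least $0.86$ in the true experiment.

\medskip\noindent\textbf{Third step: the true gain.}
In the true experiment, condition on $(\theta,S_t)$ and put $V=\E u^2$. With conditional probability at least $0.99$,
\[
G(\lambda,q)\ge\hat G-15\sqrt{V/m}\ge\hat G-V/2-225/(2m)\ge\hat G-V/2-\tau_0/8 .
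\]
Since $G(\lambda/2,q)=\{G(\lambda,q)+V/2\}/2$, we conclude that
\begin{equation}\label{eq:bayes}
\Pb\{G(\lambda/2,q)\ge2\tau\}\ge0.85 .
\end{equation}

\noindent\textbf{Fourth step: removing the prior.}
Let $N_0\le e^{2L}$ be the number of possible transitions, and let $\eta=\min\{\tau,0.1/M_0\}$. Choose $\Mcal'\subset\Mcal_q$ whose transition laws form an $\eta$-net, in $\ell_1$, for those of $\Mcal_q$. We can take $|\Mcal'|\le(3/\eta)^{N_0}$.

A \emph{rule} is a map from $M_0$ transitions to a critic. It \emph{succeeds} if the critic has gain at least $2\tau$ against $q$. A critic matters only through the subset of $\Mcal'$ on which it has this gain, so there are only finitely many vectors of success probabilities. By \eqref{eq:bayes} and the minimax theorem, some random rule succeeds with probability at least $0.85$ at every instance of $\Mcal'$.

Moving to an $\eta$-close instance changes each gain by at most $\tau$. It changes the law of the sample by at most $0.05$ in total variation. So at every instance of $\Mcal_q$, the random rule has gain at least $\tau$ with probability at least $0.8$.

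For (2), take $\lceil\log(|\Q|/\delta)\rceil$ independent batches of size $M_0$. On each batch run an independent copy of the random rule for every $q$, and return all outputs. A union bound over $q$ gives failure probability at most $\delta$.

For (1), draw $j=\lceil\log|\Mcal'|\rceil+1$ independent rules. Fix an instance of $\Mcal'$. The probability that none of these rules has a critic of gain $2\tau$ in its range is at most $0.15^j<1/|\Mcal'|$. So for some draw, the union of the ranges serves all of $\Mcal'$ at level $2\tau$, and hence all of $\Mcal_q$ at level $\tau$. This union has at most $jN_0^{M_0}$ elements, and $\log j\lesssim L+\log M_0$. Taking the union over $q$ proves (1).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:univ}]
The first inequality is Theorem~\ref{thm:suff} with $\delta=0.05$, and the second is Theorem~\ref{thm:nec}(1). For the last claim, apply Theorem~\ref{thm:nec}(2) and then Theorem~\ref{thm:suff} on fresh data, both with $\delta=0.025$. Honesty holds conditionally on any learned class.
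\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bell}]
\textbf{Construction.}
There is one action, $\gamma=\frac12$ and $\Rcal=\{0,\pm\frac12\}$. The states are an initial state $s_0$, middle states $u\in[2k]$ grouped into $k$ pairs, and terminal states $(y,b)\in\{0,1\}\times\{0,1\}^{2k}$. Let $\Q=\{0,q_1\}$, where
\[
q_1(s_0)=\tfrac1{32},\qquad q_1(u)=\tfrac1{16},\qquad q_1(y,b)=\tfrac y4 .
\]
Assumption~\ref{asm} holds with $\kappa=\frac14$, and $J(q_1)=\frac1{64}$.

An instance of $\Mcal$ assigns a terminal state $(y_u,b_u)$ to each $u$. Exactly one member of each pair has $y_u=0$. The vectors satisfy $b_u(u)=0$ and
\begin{equation}\label{eq:pr}
b_u(u')\oplus b_{u'}(u)=y_uy_{u'}\qquad(u\ne u').
\end{equation}
All rewards are zero, so $q_\pi=0$. The state $s_0$ moves to a uniform element of $\{u:y_u=0\}$, the state $u$ moves to $(y_u,b_u)$, and terminal states are absorbing. The distribution $\mu$ is the equal mixture of $s_0$, a uniform middle state, and $(0,b_u)$ for a uniform $u$ with $y_u=0$. The occupancy gives mass $\frac12,\frac14,\frac14$ to the three layers, so $w_\pi\le\frac32$.

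\medskip\noindent\textbf{First statement.}
Group the observations into disjoint couples. A couple is \emph{relevant} if its current states are distinct middle states $u,u'$. An outcome is \emph{regular} if its reward is zero and its next state is terminal. A relevant couple \emph{wins} if both outcomes are regular and the next states $(y,b),(y',b')$ satisfy $b(u')\oplus b'(u)=yy'$.

Return $\{0\}$ if there are at least $200$ relevant couples and the first $200$ all win. Otherwise return $[0,\frac1{64}]$. On $\Mcal$, a couple is relevant with probability at least $\frac1{18}$, and every relevant couple wins. So a constant sample size gives length zero with probability $0.95$.

For honesty we need only consider instances with $q_\pi=q_1$. Condition on all current states, and take a relevant couple. If at $u$ or $u'$ the outcome is irregular with probability at least $\frac1{64}$, the couple loses with at least that probability.

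Suppose instead that both probabilities are below $\frac1{64}$. A regular outcome has $\Delta_{q_1}=(2y-1)/16$, and $\Delta_{q_1}$ has conditional mean zero. So at each of the two states, the probabilities of regular outcomes with $y=0$ and with $y=1$ differ by at most $\frac14$. Both therefore exceed $\frac13$. Draw $b^0,b^1$ from the corresponding conditional laws at $u$, and $b'^0,b'^1$ from those at $u'$, all independently. The four equations $b^y(u')\oplus b'^{y'}(u)=yy'$ cannot all hold, since they sum to $0=1$ modulo $2$. Hence the four conditional losing probabilities sum to at least one, and the couple loses with probability at least $\frac19$.

The couples are conditionally independent. The interval therefore fails with probability at most $(63/64)^{200}<0.05$.

\medskip\noindent\textbf{Second statement.}
Choose the member with $y_u=0$ uniformly and independently in each pair, and then choose the vectors uniformly subject to \eqref{eq:pr}. Each transition can be generated by visiting one uniformly chosen pair and reading only the variables $(y_u,b_u)$ of that pair. For visited $u$ and unvisited $u'$, the bits $b_u(u')$ are independent and uniform whatever the values of $y$. So, given the visited pairs and the data, the choices in unvisited pairs remain independent and uniform.

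For a critic $w$, put $t_u=w(u)/16$ and $\sigma_u=2y_u-1$. On $\Mcal$, $\Delta_{q_1}$ vanishes almost surely outside the middle layer, so
\[
G(w,q_1)=\frac1{6k}\sum_u(t_u\sigma_u-t_u^2).
\]
Each term is at most $\frac14$, so the visited pairs contribute at most $M/2$ to the sum. The unvisited pairs contribute at most $(\sum t_u\sigma_u)^2/(4\sum t_u^2)$, where both sums run over unvisited states and $0/0=0$. This quantity has conditional expectation at most $\frac12$. The positive part of the best gain among $\ell$ critics therefore has expectation at most $(M+\ell)/(12k)$. By hypothesis this expectation is at least $\tau/2$.
\end{proof}

\subsection{Proof of Section~\ref{sec:w}}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
\textbf{Preliminary.}
We may assume that $\Zcal$ is finite. Indeed, for any $\eta>0$ there is a finite partition of $\Zcal$ such that the average $B'$ of $B$ over products of cells satisfies $\sum_{Y\in\{\pm1\}^n}\|B(\cdot,Y)-B'(\cdot,Y)\|_{L^1(P^n)}\le\eta$. Replacing $B$ by $B'$ changes each side of the inequality by at most $\eta$.

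Let $y=y(D)$ attain the maximum, and put
\[
N=2n,\qquad p=2N/M\le\tfrac12,\qquad v=\sqrt{5/N}.
\]
For a labeled sample with at least $n$ entries, let $\tilde B$ be the average of $B$ over its $n$-subsets. For a sample with $N$ entries, let $\partial_l$ be $\tilde B$ of the sample minus $\tilde B$ of the sample without entry $l$. Every such sample satisfies
\begin{equation}\label{eq:stab}
\sum_{l=1}^N\partial_l^2\le\tfrac12 .
\end{equation}
To see this, take a uniform $n$-subset and let $e_l=\pm1$ indicate whether it contains $l$. Then $\partial_l=\mathrm{Cov}(B,e_l)$. The covariance matrix of $(e_l)$ has norm $N/(N-1)\le2$, and $\mathrm{Var}(B)\le\frac14$. The Cauchy--Schwarz inequality gives \eqref{eq:stab}.

\medskip\noindent\textbf{First step: interpolation.}
Fix $D$, a function $f\in[-\rho,\rho]^\Zcal$ and $t\in[0,1]$. Draw indices $i_1,\dots,i_N$ without replacement. Independently, make each entry $l$ \emph{old} with probability $t$ and \emph{new} otherwise. An old entry is $Z_{i_l}$ with a sign of mean $y_{i_l}$. A new entry is an independent $Z'\sim P$ with a sign of mean $f(Z')$. The expectation of $\tilde B$ is a polynomial in $t$. It equals $U(D,y)$ at $t=1$ and $\E_{P_f^n}B$ at $t=0$. By exchangeability, its derivative is
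\[
N\{\E[\partial_N\mid N\text{ old}]-\E[\partial_N\mid N\text{ new}]\}.
\]

Let $\omega(t)=\pi\sqrt{t(1-t)}$, where $\pi$ here denotes the numerical constant, and draw $t$ with density $1/\omega$. Let $V$ consist of $t$ and the first $N-1$ labeled entries, and write $i=i_N$. Define $\psi^0_V,\psi^1_V$ by
\[
\omega(t)\,\partial_N=\psi^0_V(z)+Y\psi^1_V(z)\qquad\text{when the last entry is }(z,Y).
\]
Integrating the derivative gives, for an independent $Z'\sim P$,
\begin{equation}\label{eq:interp}
U(D,y)-\E_{P_f^n}B=N\,\E\big[\psi^0_V(Z_i)-\psi^0_V(Z')+y_i\psi^1_V(Z_i)-f(Z')\psi^1_V(Z')\ \big|\ D\big].
\end{equation}

For fixed $t$, exchangeability and \eqref{eq:stab} give $\E[\partial_N^2\mid N\text{ old}]\le1/(2Nt)$ and $\E[\partial_N^2\mid N\text{ new}]\le1/(2N(1-t))$. Each value of a sign has probability at least $\frac14$, so the mean of $(\psi^0+Y\psi^1)^2$ over $Y$ is at least $\frac12\{(\psi^0)^2+(\psi^1)^2\}$. Also $\int_0^1\omega(t)\,dt/t=\pi^2/2\le5$. Hence
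\begin{equation}\label{eq:mom}
\E[\psi^0_V(Z)^2+\psi^1_V(Z)^2]\le v^2\qquad\text{for }Z=Z_i\text{ and for }Z=Z'.
\end{equation}

\noindent\textbf{Second step: the choice of $f$.}
The function $\phi_D(z)=\E[\psi^1_V(z)\mid D]$ depends continuously on $f$. By Brouwer's theorem, the map sending $f$ to $f+\phi_D$, clipped to $[-\rho,\rho]$, has a fixed point. From now on $f=f_D$ is such a fixed point, so that $f\phi_D=\rho|\phi_D|$. The bounds above hold for each $D$, and so remain valid.

Let $\phi_{D,i}(z)=\E[\psi^1_V(z)\mid D,i]$, $\Phi=\phi_{D,i}(Z_i)$ and $\Phi'=\phi_{D,i}(Z')$. Conditioning on $i=j$ has the same effect on $V$ as conditioning the set $\mathcal I=\{i_1,\dots,i_{N-1}\}$ to avoid $j$. Thus
\[
\phi_D-\phi_{D,j}=\E[\psi^1_V\one\{j\in\mathcal I\}\mid D]-\tfrac{N-1}M\phi_{D,j}.
\]
Averaging absolute values over $j$ gives $\E|\phi_D(Z')-\Phi'|\le pv$. So the last two terms of \eqref{eq:interp} satisfy
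\begin{equation}\label{eq:label}
\E[y_i\psi^1_V(Z_i)-f(Z')\psi^1_V(Z')]\le\tfrac\rho6\,\E|\Phi|-\rho\,\E|\Phi'|+\rho pv .
\end{equation}

\noindent\textbf{Third step: an information bound.}
Given $(D,i)$, draw independent copies $V_1,V_2,\dots$ of $V$. We claim that for $1\le k\le1/p$,
\begin{equation}\label{eq:info}
\KL\big(\mathrm{law}(V_{1:k},Z_i)\,\big\|\,\mathrm{law}(V_{1:k},Z')\big)=I(Z_i;V_{1:k})\le kp\rho^2 .
\end{equation}
Let $\mathbf Y$ collect the signs in these copies. Let $\Ccal$ collect their times, their first $N-1$ indices, their entry types, their new points, and the values $Z_j$ at all of these indices. Then $V_{1:k}$ is a function of $(\Ccal,\mathbf Y)$.

Given $\Ccal$, at least $M-kN\ge M/2$ indices are unused. The corresponding $Z_j$ are i.i.d.\ from $P$. The index $i$ is uniform over the unused indices and is independent of $(D,\mathbf Y)$. Mutual information is superadditive over independent variables, so
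\[
I(Z_i;V_{1:k})\le I(Z_i;\mathbf Y\mid\Ccal,i)\le\frac2M\,I(D;\mathbf Y\mid\Ccal).
\]
Given $(D,\Ccal)$, the at most $kN$ signs are independent with means in $[-\rho,\rho]$. Comparing their law with that of fair signs gives $I(D;\mathbf Y\mid\Ccal)\le kN\rho^2$. This proves \eqref{eq:info}.

We use $|\E_Q\psi-\E_{Q'}\psi|\le h(Q,Q')(2\E_Q\psi^2+2\E_{Q'}\psi^2)^{1/2}$, which follows from the Cauchy--Schwarz inequality. With \eqref{eq:mom} and \eqref{eq:info} for $k=1$, it gives
\begin{equation}\label{eq:unlabel}
\E[\psi^0_V(Z_i)-\psi^0_V(Z')]\le2\rho v\sqrt p .
\end{equation}

\noindent\textbf{Fourth step: comparing $\Phi$ and $\Phi'$.}
Let $\Phi_k=k^{-1}\sum_{j\le k}\psi^1_{V_j}(Z_i)$, and define $\Phi_k'$ in the same way at $Z'$. By \eqref{eq:mom}, both $\E(\Phi_k-\Phi)^2$ and $\E(\Phi_k'-\Phi')^2$ are at most $v^2/k$. Any event $E$ satisfies $Q(E)\le2Q'(E)+2h^2(Q,Q')$. So for $\lambda>0$ and $1\le k\le1/p$,
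\begin{align*}
\Pb(|\Phi|>3\lambda)&\le\Pb(|\Phi_k|>2\lambda)+\frac{v^2}{k\lambda^2}
\le2\Pb(|\Phi_k'|>2\lambda)+2kp\rho^2+\frac{v^2}{k\lambda^2}\\
&\le2\Pb(|\Phi'|>\lambda)+2kp\rho^2+\frac{3v^2}{k\lambda^2}.
\end{align*}
Put $\lambda_0=v\sqrt p$ and $\lambda_1=v/(\rho\sqrt p)$. For $\lambda\in[\lambda_0,\lambda_1]$, choose $k=\lfloor\min\{1/p,\lambda_1/\lambda\}\rfloor\ge1$. The last two terms then sum to at most $6\lambda_0^2/\lambda^2+8\rho\lambda_0/\lambda$. For $\lambda<\lambda_0$ bound the probability by $1$, and for $\lambda>\lambda_1$ bound it by $v^2/(9\lambda^2)$. Integrating over $\lambda$ gives
\[
\tfrac13\E|\Phi|\le2\E|\Phi'|+8\lambda_0+8\rho\lambda_0\log\frac1{\rho p}.
\]
Since $\rho\log(1/\rho)\le1$ and $1/p\le M$, it follows that
\[
\E|\Phi|\le6\E|\Phi'|+cv\sqrt p\,(1+\rho\log M).
\]
Insert this into \eqref{eq:label}, add \eqref{eq:unlabel}, and take expectations in \eqref{eq:interp}. Since $Nv\sqrt p=\sqrt{10}\,N/\sqrt M$, the lemma follows.
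\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:w}]
For \eqref{eq:main} we may assume $\rho\le\frac12$, by halving $\rho$ if necessary. Fix $\varepsilon>\EJ_n(\rho)$ and an estimator with error $\varepsilon$. The reward law that makes $(z,r)\sim P_f$ is admissible when $\|f\|_\infty\le\rho$, and its value is $\E[w_\pi f]$.

Let $\eta=1/400$. The median of a constant number of independent runs gives an estimator $A$ that uses $n'\asymp n$ transitions, with $n'\ge n$, and fails with probability at most $\eta$. We make $A$ symmetric by permuting its input at random.

\medskip\noindent\textbf{The weight estimator.}
For $D=(Z_1,\dots,Z_M)$ and $y\in\{\pm\rho/6\}^M$, draw a labeled subsample of size $n'$ as in Lemma~\ref{lem:sub}. Let $F(y)$ be the lower median of the output of $A$, over the subsample, the signs and the randomness of $A$. Let $u(D)\in\mathbb R^M$ be the minimizer of least Euclidean norm of
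\[
\max_{y\in\{\pm\rho/6\}^M}\Big|F(y)-\frac1M\sum_iu_iy_i\Big| .
\]
This choice is measurable and is equivariant under permutations of $D$. Given $Z_1,\dots,Z_{M-1}$, define
\[
\hat w(z)=u_M(Z_1,\dots,Z_{M-1},z).
\]
The construction uses only $A$ and the data. We now fix a design and analyze it.

\medskip\noindent\textbf{First step: truncation.}
We find a function $g$ with
\begin{equation}\label{eq:trunc}
\|w_\pi-g\|_1\le2\varepsilon/\rho,\qquad\|g\|_2\le4\varepsilon\sqrt n .
\end{equation}
Suppose $\|f\|_\infty\le\rho$ and $\|f\|_2^2\le1/(4n)$. Then $\TV(P_f^n,P_0^n)\le\sqrt{1/8}<\frac12$. The success events of the original estimator under $P_f$ and $P_0$ must therefore intersect, so $|\E[w_\pi f]|\le2\varepsilon$.

If $\rho^2P(w_\pi>0)\le1/(4n)$, take $f=\rho\one\{w_\pi>0\}$ and $g=0$. Otherwise choose $b>0$ such that $f=\rho\min\{1,w_\pi/b\}$ has $\|f\|_2^2=1/(4n)$, and take $g=\min\{w_\pi,b\}$. In both cases $\E[w_\pi f]=\|g\|_2\|f\|_2+\rho\|w_\pi-g\|_1$, which gives \eqref{eq:trunc}.

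\medskip\noindent\textbf{Second step: all labelings at once.}
On a labeled sample of size $n'$, let $T=\frac1{n'}\sum_jg(z_j)Y_j$. Let $B$ be the probability, over the randomness of $A$, that $|A-T|>83\varepsilon$.

Take any $f$ with $\|f\|_\infty\le\rho$. By \eqref{eq:trunc}, $|\E[(w_\pi-g)f]|\le2\varepsilon$. By Chebyshev's inequality, $|T-\E[gf]|\le80\varepsilon$ with probability at least $1-\eta$ under $P_f^{n'}$. Hence $\E_{P_f^{n'}}B\le2\eta$.

Let $\Gamma(D)=\max_yU(D,y)$. Note that $\log M\lesssim\log c_0+\log(en)$. If $c_0$ is large enough, then $n'/M\le\eta$ and the error term of Lemma~\ref{lem:sub} is at most $\eta$. Therefore $\E\Gamma\le3\eta$.

\medskip\noindent\textbf{Third step: the error on the sample.}
Let $\nu^2=(n'M)^{-1}\sum_ig(Z_i)^2$, so that $\E\nu\le4\varepsilon$. Given $D$ and $y$, the statistic $T$ has mean $M^{-1}\sum_ig(Z_i)y_i$ and variance at most $\nu^2$. It is thus within $3\nu$ of its mean with probability at least $\frac89$.

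Suppose $\Gamma(D)\le\frac13$. Since $\frac13+\frac19<\frac12$, the median satisfies
\[
\Big|F(y)-\frac1M\sum_ig(Z_i)y_i\Big|\le83\varepsilon+3\nu\qquad\text{for every }y.
\]
The vector $u$ fits $F$ at least as well. Choosing the signs of $y_i$ to match those of $u_i-g(Z_i)$ gives
\begin{equation}\label{eq:insample}
\frac1M\sum_i|u_i-g(Z_i)|\le\frac{12}\rho(83\varepsilon+3\nu).
\end{equation}

\noindent\textbf{Fourth step: the error at a new point.}
Let $E$ be the event that $\E[\Gamma\mid Z_1,\dots,Z_{M-1}]\le\frac14$. By Markov's inequality, $\Pb(E^c)\le12\eta=0.03$. The index $M$ enters the subsample with probability $n'/M\le\eta$, so changing $Z_M$ changes $\Gamma$ by at most $\eta$. On $E$ we therefore have $\Gamma\le\frac13$ for every value of $Z_M$. By equivariance and \eqref{eq:insample},
\begin{align*}
\E[\one_E\|\hat w-g\|_1]&\le\E\big[\one\{\Gamma\le\tfrac13\}\,|u_M-g(Z_M)|\big]\\
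&=\E\Big[\one\{\Gamma\le\tfrac13\}\frac1M\sum_i|u_i-g(Z_i)|\Big]\lesssim\frac\varepsilon\rho .
\end{align*}
Markov's inequality and \eqref{eq:trunc} give $\|\hat w-w_\pi\|_1\lesssim\varepsilon/\rho$ with probability at least $0.9$. This proves \eqref{eq:main}.

\medskip\noindent\textbf{The upper bound.}
The estimator $\hat w=0$ shows that $\EW_n\le1$. Take $\varepsilon\in(\EW_n,2]$. Learn $\hat w$ with error $\varepsilon$ from $n$ transitions and clip it to $[0,C_w]$. Return $\E_n[\hat wr]$ computed on the other $n$ transitions. When $\|\hat w-w_\pi\|_1\le\varepsilon$, the conditional bias is at most $\rho\varepsilon$ and the conditional variance is at most $3C_w/n$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Proof of Section~\ref{sec:rootn}}\label{app:rootn}

\begin{proof}[Proof of Corollary~\ref{cor:quarter}]
For (1), given a large $M$, apply \eqref{eq:main} with $\rho=1$ and $n\asymp\sqrt M/\log M$, and use that $\EW_M$ is nonincreasing. For (2), \eqref{eq:main} holds with $M=O(n^{2-2\alpha}\log^2n)$. Hence $n^{-\alpha}(n^{2-2\alpha}\log^2n)^{-\beta}=O(n^{-1/2})$, which forces \eqref{eq:frontier}.
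\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For each $k\ge1$ and $\sigma\in\{\pm1\}^k$, define a design with states $[k]$ and actions $\{0,1\}$. The initial state, the current state in the data and the next state are all uniform and independent. The estimator knows $k$ through $d_0$. The policy $\pi$ always takes action $1$. In the data, action $1$ has probability
\[
e(s)=\tfrac12+\zeta\sigma_s,\qquad\zeta=\tfrac14k^{-\beta/(1-2\beta)}.
\]
Thus $w_\pi=\one\{a=1\}/e(s)\le4$.

\medskip\noindent\textbf{Weight learning.}
Given $n$, take $k=\lceil(cn)^{1-2\beta}\rceil$ with $c$ large, and draw $\sigma$ uniformly. Flipping one sign changes the law of the sample by relative entropy $O(n\zeta^2/k)$, and hence by at most $0.2$ in total variation. So any estimate of $\sigma_s$ is wrong with probability at least $0.4$. It follows that, with probability at least $\frac14$, at least a fifth of the estimated signs are wrong.

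Now estimate $\sigma_s$ by averaging $\hat w(s,1,s')$ over $s'$ and rounding to the nearer of the two values $(\frac12\pm\zeta)^{-1}$. These values differ by at least $8\zeta$, so each wrong sign contributes at least $\zeta/k$ to $\|\hat w-w_\pi\|_1$. Therefore $\EW_n\ge\zeta/5=\Omega(n^{-\beta})$.

\medskip\noindent\textbf{Evaluation.}
We may assume $n\ge2$. The estimator $2\E_n[\one\{a=1\}r]$ has bias at most $2\zeta\rho$ and variance at most $4/n$. Alternatively, take two disjoint sets of $\lfloor n/2\rfloor$ observations, and average
\[
\frac{k}{1/4-\zeta^2}\,\one\{s_i=s_j,\ a_i=1,\ a_j=0\}\,r_i
\]
over $i$ in the first set and $j$ in the second. This is unbiased for $J$, because $e(1-e)=\frac14-\zeta^2$. The kernel has second moment $O(k)$, and its conditional mean given either observation is $O(1)$. So the variance is $O(1/n+k/n^2)$.

Use the estimator with the smaller bound. Its error is at most a constant times
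\[
n^{-1/2}+\min\{\zeta\rho,\sqrt k/n\}\le n^{-1/2}+(\zeta\rho)^{1-2\beta}(\sqrt k/n)^{2\beta}\le n^{-1/2}+\rho^{1-2\beta}n^{-2\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:hint}]
For each $k$, the states are $(u,b)\in[2k]\times\{\pm1\}$, and $\sigma\in\{\pm1\}^{2k}$ satisfies $\sigma_{2j}=-\sigma_{2j-1}$. The initial state and the current state in the data are uniform. The policy $\pi$ takes action $1$, which has probability $\frac12+\sigma_u/4$ in the data. In the next state $(u',b')$, the index $u'$ is uniform and $b'$ is an independent sign with mean $\sigma_u/2$. The state occupancy is then uniform, and
\[
w_\pi=\frac{\one\{a=1\}}{1/2+\sigma_u/4}=\E\big[\tfrac83\one\{a=1\}(1-b')\ \big|\ s,a\big].
\]
So $\frac83\E_n[\one\{a=1\}(1-b')r]$ is an unbiased average of bounded terms whenever $r$ is independent of $s'$ given $(s,a)$.

For the lower bound, take $k$ much larger than $n$ and draw the $k$ free signs uniformly. For each $u$, average $\hat w$ uniformly over $(b,u',b')$ at $a=1$, and round to the nearer possible value of $w_\pi$. Given $u$, the law of $(b,a,u',b')$ dominates a constant multiple of the uniform law. Each wrong sign therefore costs $\Omega(1/k)$ in $L^1$. The argument in the preceding proof gives $\EW_n\gtrsim1$.
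\end{proof}

\end{document}
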